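\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{\large A Universal Tail Comparison for Mixtures of Negatively Dependent Bernoulli Variables\\ with Application to the Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted sums of negatively associated Bernoulli variables, such as the missing mass, are routinely analyzed as if their terms were independent. The usual justification compares exponential moments or other convex functions of the sum, and these can overestimate a deviation probability by an unbounded factor.

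We prove that the deviation probabilities themselves can be compared. For all non-negative weights, all marginals and every threshold, each tail of the dependent sum is at most an absolute constant times the corresponding tail of the independent sum \emph{at the same threshold}. Up to that constant, independence is therefore the worst case in every instance, and every tail bound for independent Bernoulli mixtures carries over, however it was proved. The result needs only submodular dominance, so it also covers strongly Rayleigh measures and swap rounding. It follows from a structural theorem: under any product measure on the discrete cube, the indicator of a monotone halfspace has a supermodular majorant of comparable mean. We also show that the constant is at least $e$, and that no constant exists under negative cylinder dependence, the hypothesis that suffices for Chernoff bounds.
\end{abstract}

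\section{Introduction}
This paper is about the tails of weighted sums of negatively dependent Bernoulli variables. Let $\cI$ be a finite or countable set, let $Y_i$ be a Bernoulli variable of mean $q_i$ for each $i\in\cI$, and let $w_i\ge0$ be weights with a finite sum. Let $Y_i'$ be independent Bernoulli variables with the same means. We compare the two \emph{mixtures}
\begin{equation}\label{eq:mixtures}
Y:=\sum_{i\in\cI}w_iY_i,\qquad Y':=\sum_{i\in\cI}w_iY_i'.
\end{equation}
A standard example of $Y$ is the missing mass of a sample. Our goal is to find an absolute constant $C$ such that, whenever the $Y_i$ are negatively associated,
\begin{align}
\PP(Y-\EE[Y]\ge\epsilon)&\le C\cdot\PP(Y'-\EE[Y']\ge\epsilon),\nonumber\\
\PP(Y-\EE[Y]\le-\epsilon)&\le C\cdot\PP(Y'-\EE[Y']\le-\epsilon)\label{eq:goal}
\end{align}
for all $\epsilon$, with no restriction on the $w_i$ or the $q_i$. Independent variables are themselves negatively associated. Thus no bound that depends only on the weights, the marginals and $\epsilon$ can improve on \eqref{eq:goal} by more than the factor $C$.

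\paragraph{The Obstacle and the Solution}
The deviation bounds for the missing mass of \citet{MO03}, \citet{BK13}, \citet{BBO17} and \citet{Sko20} all start by replacing the exponential moments of $Y$ with those of $Y'$. \citet{Kha14} asks for more. His Lemma 4 states \eqref{eq:goal} with $C=1$, and his argument for splitting weights works with exact tail probabilities under independence. The proof of that lemma, however, only compares Chernoff exponents, and the statement with $C=1$ is false. For two draws from two equally likely outcomes and $\epsilon=1/4$, the upper deviation probability of the missing mass is $1/2$, while that of $Y'$ is $7/16$.\footnote{We use none of the results of \citet{Kha14}. Its distribution-free exponent of order $n\epsilon/\log(1/\epsilon)$ cannot hold, because the missing mass of $n$ draws from $n$ equally likely outcomes has Gaussian fluctuations of order $n^{-1/2}$ \citep{KSC78}. See also the discussion in \citet{Sko20}.} This raises the question of whether the statement holds with some larger constant.

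The closest earlier result that we know of combines the convex comparison theorem of \citet{Shao00} with the method of \citet{Pin98} and \citet{Ben04}. It bounds the tail of $Y$ by $e$ times the least log-concave majorant of the tail of $Y'$. For equal weights this proves \eqref{eq:goal} with $C=e$. For heterogeneous weights, the tail of $Y'$ can drop by a huge factor over a tiny interval and then stay level over a long one, and this can happen at many scales at once. Every convex function of the sum then loses an unbounded factor (Section~\ref{sec:comparison}).

We prove \eqref{eq:goal} for all weights and marginals. The main idea is to bound the indicator of the event $\{Y\ge t\}$ by a supermodular function of the whole vector $(Y_i)$, which need not be a function of the sum. We build this function one dyadic scale of weights at a time, starting with the largest. If the tail of the remaining sum is flat near the threshold, a convex function of that sum is good enough and we stop. If it is steep, overshooting the threshold by several weights is very unlikely, and we can afford a function that doubles with each unnecessary coordinate. The difficulty is that the number of scales is unbounded, so even a small fixed loss per scale would be too much. We let the loss decrease with the steepness, and we show that on average each degree of steepness is paid for at only a bounded number of scales.

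Section~\ref{sec:defs} fixes the notation and Section~\ref{sec:tools} collects the tools. The results are stated in Section~\ref{sec:main}. Upper deviations are treated in Section~\ref{sec:upper}, and lower deviations and the consequences in Section~\ref{sec:lower}. Section~\ref{sec:comparison} compares our bounds with existing ones, and Section~\ref{sec:future} lists what remains open.

\section{Definitions and Preliminaries}\label{sec:defs}
Suppose that $n$ points are drawn independently from a distribution $(w_i)_{i\in\cI}$, and let $Y_i$ indicate that outcome $i$ was never drawn. The mixture $Y$ is then the \emph{missing mass}, and $q_i=(1-w_i)^n$. In our general results the weights and the means are unrelated.

Let $J$ be a finite set, and let $e_i$ denote the unit vectors of $\{0,1\}^J$. A function $g:\{0,1\}^J\to\mathbb R$ is \emph{supermodular} if
\begin{equation}\label{eq:supermod}
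g(x+e_i+e_j)+g(x)\ge g(x+e_i)+g(x+e_j)
\end{equation}
whenever $i\ne j$ and $x_i=x_j=0$. We write $\cK_J$ for the convex cone of non-negative, non-decreasing, supermodular functions on $\{0,1\}^J$. If $J$ is empty, this cone consists of the non-negative constants. We also write
\[
Z_J(x):=\sum_{i\in J}w_ix_i,\qquad |x|:=\sum_i x_i .
\]
Two facts follow directly from \eqref{eq:supermod}.
\begin{itemize}
\item If $\varphi:\mathbb R\to[0,\infty)$ is convex and non-decreasing, then $\varphi\circ Z_J\in\cK_J$.
\item If $I$ and $J$ are disjoint, $f\in\cK_I$ and $g\in\cK_J$, then $(x,z)\mapsto f(x)g(z)$ belongs to $\cK_{I\cup J}$.
\end{itemize}
We denote the independent vector $(Y_i')_{i\in\cI}$ by $\xi$ and its restriction to $J$ by $\xi_J$. Its \emph{mode} is the point $x^\circ$ with $x_i^\circ=\ind\{q_i>1/2\}$.

\section{Negative Dependence and Supermodular Majorants}\label{sec:tools}

\subsection{Notions of Negative Dependence}
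An infinite family is said to have one of the following properties if all its finite subfamilies do.

\paragraph{Negative Association:}
Real random variables $X_i$ are negatively associated if $\mathrm{Cov}(f,g)\le0$ for all bounded non-decreasing functions $f$ and $g$ of disjoint sets of the variables. Applying a non-decreasing function to each variable preserves this property, and so does applying a non-increasing function to each \citep{JP83}. In the setting of the missing mass, the numbers of occurrences of the outcomes are negatively associated, even if the independent draws have different distributions \citep{DR98}.

\paragraph{Submodular Dominance:}
A finite Bernoulli family has submodular dominance \citep{QS22} if
\begin{equation}\label{eq:SD}
\EE\big[g\big((Y_i)_{i\in\cI}\big)\big]\le\EE[g(\xi)]\quad\text{for every supermodular }g.
\end{equation}

\paragraph{Negative Cylinder Dependence:}
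A finite Bernoulli family is negatively cylinder dependent if, for every $T\subseteq\cI$,
\[
\EE\Big[\prod_{i\in T}Y_i\Big]\le\prod_{i\in T}q_i
\quad\text{and}\quad
\EE\Big[\prod_{i\in T}(1-Y_i)\Big]\le\prod_{i\in T}(1-q_i).
\]
This is a special case of \eqref{eq:SD}. It implies $\EE[e^{\lambda Y}]\le\EE[e^{\lambda Y'}]$ for all real $\lambda$, so it is all that the exponential moment method needs \citep{PS97}.

\medskip
The next lemma is due to \citet{CV04}. The proof below follows \citet{QS22}.

\begin{lemma}\label{lem:dominance}{\bf [Dominance]}
Negatively associated Bernoulli variables have submodular dominance.
\end{lemma}
\begin{proof}
Write a supermodular function as $g(y_1,z)=g(0,z)+y_1h(z)$. By \eqref{eq:supermod}, $h$ is non-decreasing. By negative association, replacing $Y_1$ with $q_1$ does not decrease the expectation. The resulting function $(1-q_1)g(0,z)+q_1g(1,z)$ is supermodular in $z$, and we conclude by induction.
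\end{proof}

In particular, \eqref{eq:SD} holds for strongly Rayleigh measures, such as weighted random spanning trees and determinantal measures with Hermitian kernels \citep{BBL09}. It also holds under negative regression \citep{QS22}, and for randomized swap rounding in any matroid \citep{CVZ10}.

\subsection{Convex Majorants}
In this subsection $Z$ is a finite sum of independent variables, each taking values in an interval of length at most $b$, and $G(r):=\PP(Z\ge r)$. The first lemma and its proof are those of \citet[Lemma 1.13]{KK19}, rewritten for non-strict tails.

\begin{lemma}\label{lem:exchange}{\bf [Exchange]}
For $h>0$ and $s\ge r$,
\[
G(r-h)\,G(s+h+b)\le G(r)\,G(s).
\]
\end{lemma}
\begin{proof}
Let $Z=\sum_iX_i$, and let $\tilde Z=\sum_i\tilde X_i$ be an independent copy. After subtracting $G(r)G(s+h+b)$ from both sides, the claim becomes $\PP(E)\le\PP(E')$, where
\[
E=\{r-h\le Z<r,\ \tilde Z\ge s+h+b\},\qquad E'=\{s\le Z<s+h+b,\ \tilde Z\ge r\}.
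\]
Put $a=s-r+h>0$ and $\Delta_k=\sum_{i\le k}(\tilde X_i-X_i)$. On $E$ we have $\tilde Z-Z>a$. So there is a first index $\kappa$ with $\Delta_\kappa\ge a$, and $\Delta_\kappa\le a+b$.

Exchanging $X_i$ and $\tilde X_i$ for all $i\le k$ preserves the joint law. It maps $E\cap\{\kappa=k\}$ into the part of $E'$ on which $k$ is the first index with $\Delta_k\le-a$. These parts are disjoint, so summing over $k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:convex}{\bf [Convex Majorant]}
For every $r$ and every $\delta>0$ there is a convex non-decreasing function $\varphi\ge\ind_{[r,\infty)}$ such that
\[
\EE[\varphi(Z)]\le G(r-\delta)+\Big(3+\frac{2b}{\delta}\Big)G(r).
\]
\end{lemma}
\begin{proof}
Let $M=G(r)$. If $M>1/2$, take $\varphi=1$. Otherwise let $h$ be the smallest number with $h\ge\delta$ and $G(r-h)\ge2M$. It exists because $h\mapsto G(r-h)$ is non-decreasing, right-continuous and eventually equal to $1$. Take $\varphi(s)=(1+(s-r)/h)_+$, so that
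\[
\EE[\varphi(Z)]=\frac1h\int_{r-h}^{r}G(s)\,ds+\frac1h\int_r^\infty G(s)\,ds .
\]
On $(r-h,r]$ we have $G\le\max\{G(r-\delta),2M\}\le G(r-\delta)+M$, by the choice of $h$. If $M=0$, the second integral vanishes. If $M>0$, Lemma~\ref{lem:exchange} gives $G(s+h+b)\le G(s)/2$ for $s\ge r$, so the second integral is at most $2(h+b)M$. Since $h\ge\delta$, the lemma follows.
\end{proof}

\subsection{Doubling and Neighbours on the Cube}
In this subsection $I\subseteq\cI$ is finite and $0<q_i<1$ for all $i\in I$.

\begin{lemma}\label{lem:doubling}{\bf [Doubling]}
For any $D\subseteq\{0,1\}^I$, define
\[
\gamma_D(x):=\max\big\{2^{|x|-|y|}:\ y\in D,\ y\le x\big\},
\]
where the maximum of the empty set is $0$. Then $\gamma_D\in\cK_I$ and $\gamma_D\ge\ind_D$.
\end{lemma}
\begin{proof}
Clearly $\gamma_D\ge\ind_D$, and $\gamma_D(x+e_i)\ge2\gamma_D(x)$ whenever $x_i=0$. Hence $\gamma_D$ is non-decreasing, and
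\[
\gamma_D(x+e_i+e_j)\ge2\max\{\gamma_D(x+e_i),\gamma_D(x+e_j)\},
\]
which implies \eqref{eq:supermod}.
\end{proof}

The next lemma adapts to product measures the double counting behind Sperner's shadow inequality.

\begin{lemma}\label{lem:neighbours}{\bf [Neighbours]}
Suppose that $D\subseteq\{0,1\}^I$ does not contain the mode $x_I^\circ$. Let $\partial D$ be the set of points that differ from some point of $D$ in exactly one coordinate. Then
\[
\PP(\xi_I\in D)\le3\,\PP(\xi_I\in\partial D).
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $\xi_I$, and let $x^i$ be $x$ with coordinate $i$ flipped. Put $a_i(x)=\PP(\xi_i\ne x_i)$ and $a(x)=\sum_{i\in I}a_i(x)$. Then $\mu(x)a_i(x)=\mu(x^i)a_i(x^i)$. If $x\ne x_I^\circ$, then $a(x)\ge1/2$, and so $a(x^i)\le a(x)+1\le3a(x)$. Therefore
\[
\mu(D)=\sum_{x\in D}\sum_{i\in I}\frac{\mu(x)a_i(x)}{a(x)}
\le3\sum_{x\in D}\sum_{i\in I}\frac{\mu(x^i)a_i(x^i)}{a(x^i)}
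\le3\sum_{z\in\partial D}\mu(z)\sum_{i\in I}\frac{a_i(z)}{a(z)}=3\mu(\partial D).\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}
Throughout, $C:=2^{19}$. We have not tried to optimize this value.

\begin{theorem}\label{thm:main}
Suppose that the Bernoulli variables $Y_i$ are negatively associated or, more generally, have submodular dominance. Then, for all summable weights $w_i\ge0$ and every real $t$, the mixtures \eqref{eq:mixtures} satisfy
\begin{align}
\PP(Y\ge t)&\le C\cdot\PP(Y'\ge t),\label{eq:upper}\\
\PP(Y\le t)&\le C\cdot\PP(Y'\le t).\label{eq:lower}
\end{align}
\end{theorem}

Since $\EE[Y]=\EE[Y']$, this is \eqref{eq:goal}. We deduce it from the following statement, which involves only the product measure.

\begin{theorem}\label{thm:majorant}
Let $\cI$ be finite, with $w_i>0$ and $0<q_i<1$ for all $i$. For every real $t$ there is a function $g\in\cK_{\cI}$ such that
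\[
g\ge\ind\{Z_{\cI}\ge t\}\qquad\text{and}\qquad\EE[g(\xi)]\le C\cdot\PP(Y'\ge t).
\]
\end{theorem}

Up to the constant, Theorem~\ref{thm:main} extends the convex comparison for Bernoulli mixtures to all non-negative quasi-convex functions.

\begin{corollary}\label{cor:quasi}
Under the assumptions of Theorem~\ref{thm:main}, $\EE[f(Y)]\le C\cdot\EE[f(Y')]$ for every function $f:\mathbb R\to[0,\infty)$ whose sublevel sets are intervals.
\end{corollary}

\begin{corollary}\label{cor:missing}
The missing mass satisfies \eqref{eq:goal}, with $q_i=(1-w_i)^n$, for every distribution, every sample size and every $\epsilon$. More generally, take $n$ independent draws from possibly different distributions, and let $Y_i$ indicate that outcome $i$ occurs at most $k_i$ times. Then \eqref{eq:goal} holds for all choices of the $k_i$ and all summable non-negative weights.
\end{corollary}

For variables that are not Bernoulli, our tools give a comparison in which the threshold moves slightly.

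\begin{theorem}\label{thm:general}
Let $S$ be a finite sum of negatively associated real variables, and let $S'$ be the sum of independent variables with the same marginals.

\noindent(I): If each variable takes values in an interval of length at most $b$, then for all $t$ and all $\delta>0$,
\[
\PP(S\ge t)\le\PP(S'\ge t-\delta)+(3+2b/\delta)\,\PP(S'\ge t).
\]
(II): If the variables are non-negative, then for all $t>0$ and $0<\eta<1$, with no moment assumption,
\[
\PP(S\ge t)\le(4+2/\eta)\,\PP\big(S'\ge(1-\eta)t\big).
\]
\end{theorem}

Our last result describes the limits of Theorem~\ref{thm:main}. It is proved in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
(I): Any constant that is valid in \eqref{eq:upper} is at least $2$ under negative association, and at least $e$ under submodular dominance.

\noindent(II): No constant is valid under negative cylinder dependence, even for equal weights and $q_i=1/2$.

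\noindent(III): Under negative association, no constant is valid if weights of both signs are allowed, or if $\{Y\ge t\}$ is replaced by an arbitrary increasing event.
\end{theorem}

\section{Proof for Upper Deviations}\label{sec:upper}
Assume for now that $\cI$ is finite, $w_i>0$ and $0<q_i<1$. After rescaling we may also assume that $w_i\le1$. For $J\subseteq\cI$ and real $r$, define the tail and the cost of its cheapest majorant:
\[
G_J(r):=\PP(Z_J(\xi)\ge r),\qquad
c_J(r):=\min\big\{\EE[g(\xi_J)]:\ g\in\cK_J,\ g\ge\ind\{Z_J\ge r\}\big\}.
\]
The minimum exists by compactness, since $g=1$ is feasible and every point of the cube has positive probability. The function $c_J$ is non-increasing, satisfies $c_J\ge G_J$, and vanishes wherever $G_J$ does. Only finitely many different halfspaces occur, so
\begin{equation}\label{eq:R}
R:=\max\big\{c_J(r)/G_J(r):\ J\subseteq\cI,\ G_J(r)>0\big\}
\end{equation}
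is finite. We will show that $R$ is at most an absolute constant plus $0.4R$.

If all weights in $J$ are at most $b$, then Lemma~\ref{lem:convex} with $\delta=b/2$ gives
\begin{equation}\label{eq:flat}
c_J(r)\le G_J(r-b/2)+7G_J(r)\le8\,G_J(r-b/2).
\end{equation}
This is sufficient unless $G_J(r-b/2)$ is much larger than $G_J(r)$. We therefore set $\Lambda:=2^{17}$ and classify pairs $0\le M\le N$ as follows. The pair is \emph{flat} if $N\le\Lambda M$, and \emph{steep} otherwise. For $k=0,1,2,\dots$, a steep pair has \emph{type $k$} if
\[
4^k\Lambda M<N\le4^{k+1}\Lambda M .
\]
Every steep pair with $M>0$ has exactly one type. The relative loss that we allow at a pair is
\[
\theta(M,N):=\begin{cases}
1&\text{if the pair is flat},\\
2^{-k-8}&\text{if it has type }k,\\
0&\text{if }M=0<N.
\end{cases}
\]

\subsection{Removing One Scale}

\begin{lemma}\label{lem:step}{\bf [One Scale]}
Let $I,J\subseteq\cI$ be such that the weights in $I$ lie in $(b,2b]$ and those in $J$ are at most $b$. Suppose that
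\begin{equation}\label{eq:steep}
G_{I\cup J}(r-b)>\Lambda\,G_{I\cup J}(r).
\end{equation}
For $y\in\{0,1\}^I$, put
\[
r(y)=r-Z_I(y),\qquad c(y)=c_J(r(y)),\qquad M(y)=G_J(r(y)),\qquad N(y)=G_J(r(y)-b/2),
\]
and $\theta(y)=\theta(M(y),N(y))\,\ind\{y\ne x_I^\circ\}$. Then
\[
c_{I\cup J}(r)\le\EE\big[(1+\theta(\xi_I))\,c(\xi_I)\big]+(600+0.06R)\;\PP\big(b/2\le Z_{I\cup J}(\xi)-r<4b\big).
\]
\end{lemma}

\begin{proof}
\emph{The majorant.} We partition the set $\{y:M(y)>0\}$ into cells. The mode, if it belongs to this set, is a cell by itself. The other points are first grouped by the value $\theta$ of $\theta(y)$. Each group is then divided according to the integer $j$ for which
\begin{equation}\label{eq:cell}
(1+\theta)^{j-1}<c(y)\le(1+\theta)^j .
\end{equation}
In each cell $D$, choose a point $y_D$ that minimizes $r(y)$, and let $f_D\in\cK_J$ attain the minimum in the definition of $c_J(r(y_D))$. Define
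\[
g(x,z):=\sum_D\gamma_D(x)f_D(z),\qquad x\in\{0,1\}^I,\ z\in\{0,1\}^J.
\]
By Lemma~\ref{lem:doubling}, $g\in\cK_{I\cup J}$. Suppose that $Z_I(x)+Z_J(z)\ge r$. Then $M(x)>0$, so $x$ lies in some cell $D$, and $Z_J(z)\ge r(x)\ge r(y_D)$. Thus $g(x,z)\ge1$, and consequently
\[
c_{I\cup J}(r)\le\EE\Big[\sum_D\gamma_D(\xi_I)\,c(y_D)\Big].
\]
For $d\ge1$, let $\cD_d(x)$ be the set of cells that contain a point $y\le x$ with $|x|-|y|=d$. If $x\in D$, then $c(y_D)\le(1+\theta(x))c(x)$ by the construction of the cells. The definition of $\gamma_D$ now gives
\begin{equation}\label{eq:split}
\sum_D\gamma_D(x)\,c(y_D)\le(1+\theta(x))\,c(x)+\sum_{d\ge1}2^d\sum_{D\in\cD_d(x)}c(y_D).
\end{equation}

\emph{The cells below a point.} Fix $x$ and $d$, and put $H=G_J\big(r(x)+(d-\tfrac12)b\big)$. If $y\le x$ and $|x|-|y|=d$, then $r(y)\ge r(x)+db$, and so $N(y)\le H$. By \eqref{eq:flat} and \eqref{eq:R}, such a point satisfies
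\[
c(y)\le8H\ \text{ in all cases},\qquad c(y)\le\frac{RH}{4^k\Lambda}\ \text{ if $(M(y),N(y))$ has type $k$}.
\]
Consider distinct cells from the group with a given value $\theta$, each containing a point with $c(y)\le v$. By \eqref{eq:cell}, their indices $j$ are distinct and satisfy $(1+\theta)^j\le(1+\theta)v$. Summing a geometric series, their costs $c(y_D)$ add up to at most $v(1+\theta)^2/\theta$. Adding the contributions of the mode, the flat group and the steep groups, we obtain
\begin{equation}\label{eq:below}
\sum_{D\in\cD_d(x)}c(y_D)\le8H+32H+(1+2^{-8})^2\sum_{k\ge0}2^{k+8}\,\frac{RH}{4^k\Lambda}\le\Big(40+\frac{R}{250}\Big)H .
\end{equation}

\emph{The sum over $d$.} Write $G=G_{I\cup J}$. When $x$ is replaced by $\xi_I$, the mean of $H$ is $G(r+(d-\frac12)b)$. Apply Lemma~\ref{lem:exchange} with $h=b$ and with intervals of length $2b$. Together with \eqref{eq:steep}, it gives $G(s+3b)\le G(s)/\Lambda$ for all $s\ge r$. Grouping the values of $d$ in threes,
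\[
\sum_{d\ge1}2^d\,G\big(r+(d-\tfrac12)b\big)
\le\frac{14\,G(r+b/2)}{1-8/\Lambda}
\le\frac{14\,\big(G(r+b/2)-G(r+7b/2)\big)}{(1-8/\Lambda)(1-1/\Lambda)} .
\]
The right-hand side is at most $15\,\PP(b/2\le Z_{I\cup J}(\xi)-r<4b)$. Taking expectations in \eqref{eq:split} and using \eqref{eq:below} completes the proof.
\end{proof}

\subsection{Counting the Steep Scales}
Fix a set $J_0\subseteq\cI$ and a threshold $t$ that attain the maximum in \eqref{eq:R}. Put
\[
U:=Z_{J_0}(\xi)-t,\qquad p:=\PP(U\ge0)>0 .
\]
For $\ell\ge0$, let $b_\ell=2^{-\ell}$ and $J_\ell=\{i\in J_0:w_i\le b_\ell\}$. For $\ell\ge1$, let $I_\ell=J_{\ell-1}\setminus J_\ell$. This set may be empty, and its weights lie in $(b_\ell,2b_\ell]$. Let $\cF_\ell$ be the $\sigma$-field generated by $\xi_{I_1},\dots,\xi_{I_\ell}$. Once these variables are revealed, the remaining threshold is $r_\ell=t-Z_{J_0\setminus J_\ell}(\xi)$. Define
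\begin{align*}
M_\ell&:=G_{J_\ell}(r_\ell)=\PP(U\ge0\mid\cF_\ell),\\
N_\ell&:=G_{J_\ell}(r_\ell-b_\ell/2)=\PP(U\ge-b_\ell/2\mid\cF_\ell).
\end{align*}
The sequence $(M_\ell)$ is a martingale with mean $p$. Since $U$ takes finitely many values, $N_\ell=M_\ell$ for all $\ell$ beyond some deterministic index. The stopping times below are therefore bounded.

Let $A_{k,\ell}\in\cF_\ell$ be the event that $(M_\ell,N_\ell)$ has type $k$ and $\xi_{I_\ell}\ne x^\circ_{I_\ell}$. The next lemma says that, given $U\ge0$, the expected number of scales at which this happens is bounded.

\begin{lemma}\label{lem:count}{\bf [Counting]}
For every $k\ge0$,
\[
\sum_{\ell\ge1}\EE\big[M_\ell\,\ind_{A_{k,\ell}}\big]\le28\,p .
\]
\end{lemma}

\begin{proof}
Let $L=4^k\Lambda$, and let $\sigma$ be the first $\ell\ge0$ with $N_\ell\le4LM_\ell$. By optional stopping,
\begin{equation}\label{eq:budget}
\PP(U\ge-b_\sigma/2)=\EE[N_\sigma]\le4L\,\EE[M_\sigma]=4Lp .
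\end{equation}
On $A_{k,\ell}$ we have $\ell\ge\sigma$. The indices $\sigma$, $\sigma+1$ and $\sigma+2$ contribute at most $\EE[M_\sigma+M_{\sigma+1}+M_{\sigma+2}]=3p$.

For the remaining indices, note that on $A_{k,\ell}$,
\[
(L-1)M_\ell\le N_\ell-M_\ell=\PP(-b_\ell/2\le U<0\mid\cF_\ell).
\]
Hence
\begin{equation}\label{eq:near}
(L-1)\,\EE\big[M_\ell\,\ind_{A_{k,\ell}}\ind\{\sigma\le\ell-3\}\big]
\le\PP\big(-b_\ell/2\le U<0,\ \xi_{I_\ell}\ne x_{I_\ell}^\circ,\ \sigma\le\ell-3\big).
\end{equation}
Condition on all coordinates outside $I_\ell$. They determine whether $\sigma\le\ell-3$. If $-b_\ell/2\le U<0$, then flipping any one coordinate in $I_\ell$ moves $U$ into the set
\[
W_\ell:=[-5b_\ell/2,\,-b_\ell)\ \cup\ (b_\ell/2,\,2b_\ell).
\]
By Lemma~\ref{lem:neighbours}, the right-hand side of \eqref{eq:near} is at most $3\,\PP(U\in W_\ell,\ \sigma\le\ell-3)$.

A real number belongs to at most two of the sets $W_\ell$. Moreover, if $U\in W_\ell$ and $\sigma\le\ell-3$, then $U\ge-5b_\sigma/16\ge-b_\sigma/2$. Thus, by \eqref{eq:budget},
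\[
\sum_{\ell\ge1}3\,\PP(U\in W_\ell,\ \sigma\le\ell-3)\le6\,\PP(U\ge-b_\sigma/2)\le24Lp .
\]
The sum in the lemma is therefore at most $3p+24Lp/(L-1)\le28p$.
\end{proof}

\subsection{Combining the Scales}

\begin{proof}[Proof of Theorem~\ref{thm:majorant}]
Let $\tau$ be the first $\ell\ge0$ at which $(M_\ell,N_\ell)$ is flat. Write $V_\ell=c_{J_\ell}(r_\ell)$, so that $V_0=Rp$ and $V_\ell\le RM_\ell$. By \eqref{eq:flat} and optional stopping,
\begin{equation}\label{eq:stop}
\EE[V_\tau]\le\EE[N_\tau+7M_\tau]\le(\Lambda+7)\,p .
\end{equation}
For $\ell\ge1$, put $\theta_\ell=\theta(M_\ell,N_\ell)\,\ind\{\xi_{I_\ell}\ne x_{I_\ell}^\circ\}$. The event $\{\tau\ge\ell\}$ belongs to $\cF_{\ell-1}$, and on it $N_{\ell-1}>\Lambda M_{\ell-1}$. This is condition \eqref{eq:steep} for $I=I_\ell$, $J=J_\ell$, $b=b_\ell$ and $r=r_{\ell-1}$. On this event, Lemma~\ref{lem:step} gives
\[
V_{\ell-1}\le\EE\big[(1+\theta_\ell)V_\ell\mid\cF_{\ell-1}\big]+(600+0.06R)\,\PP\big(b_\ell/2\le U<4b_\ell\mid\cF_{\ell-1}\big).
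\]
Multiply by $\ind\{\tau\ge\ell\}$, take expectations and sum over $\ell$. A positive number lies in at most three of the intervals $[b_\ell/2,4b_\ell)$, so
\begin{equation}\label{eq:telescope}
V_0\le\EE[V_\tau]+\sum_{\ell\ge1}\EE\big[\theta_\ell V_\ell\,\ind\{\tau\ge\ell\}\big]+(1800+0.18R)\,p .
\end{equation}
In the middle sum, a flat pair can occur only at $\ell=\tau$, so flat pairs contribute at most $\EE[V_\tau]$. By Lemma~\ref{lem:count}, steep pairs contribute at most
\[
R\sum_{k\ge0}2^{-k-8}\sum_{\ell\ge1}\EE\big[M_\ell\,\ind_{A_{k,\ell}}\big]\le\frac{28}{128}\,Rp\le0.22\,Rp .
\]
Substituting these bounds and \eqref{eq:stop} into \eqref{eq:telescope} and dividing by $p$, we obtain
\[
R\le2(\Lambda+7)+1800+0.4R .
\]
Since $R$ is finite, $R\le(2^{18}+1814)/0.6<2^{19}$.
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:upper}]
By Lemma~\ref{lem:dominance} we may assume submodular dominance. First let $\cI$ be finite. Variables with $w_i=0$ can be dropped, and variables with $q_i\in\{0,1\}$ can be absorbed into $t$. With $g$ from Theorem~\ref{thm:majorant},
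\[
\PP(Y\ge t)\le\EE\big[g\big((Y_i)_{i\in\cI}\big)\big]\le\EE[g(\xi)]\le C\cdot\PP(Y'\ge t).
\]
If $\cI$ is infinite, fix $\delta>0$ and choose a finite set $J$ with $\sum_{i\notin J}w_i\le\delta$. Then
\[
\PP(Y\ge t)\le\PP\Big(\sum_{i\in J}w_iY_i\ge t-\delta\Big)\le C\cdot\PP(Y'\ge t-\delta).
\]
Now let $\delta$ decrease to $0$.
\end{proof}

\section{Proof for Lower Deviations and of the Consequences}\label{sec:lower}

\begin{proof}[Proof of inequality \eqref{eq:lower}]
If $g$ is supermodular, so is the function obtained by flipping all of its arguments. Hence the variables $1-Y_i$ also have submodular dominance. Apply \eqref{eq:upper} to them with the threshold $\sum_iw_i-t$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:quasi} and~\ref{cor:missing}]
By monotone limits, \eqref{eq:upper} and \eqref{eq:lower} also hold for open half-lines. The complement of an interval is either the whole line or a disjoint union of at most two half-lines. Thus $\PP(f(Y)>s)\le C\cdot\PP(f(Y')>s)$ for every $s\ge0$, and integrating over $s$ gives Corollary~\ref{cor:quasi}.

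In Corollary~\ref{cor:missing}, each $Y_i$ is a non-increasing function of the number of occurrences of outcome $i$. The $Y_i$ are therefore negatively associated, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The theorem of \citet{Shao00} states that $\EE[\varphi(S)]\le\EE[\varphi(S')]$ for every convex $\varphi$ for which the expectations exist. Part (I) follows by taking $\varphi$ from Lemma~\ref{lem:convex}.

For part (II), replace each variable by its minimum with $t$. This preserves negative association, leaves the event $\{S\ge t\}$ unchanged, and can only decrease $S'$. Now apply (I) with $b=t$ and $\delta=\eta t$.
\end{proof}

\section{Comparison with Existing Bounds}\label{sec:comparison}

\paragraph{Exponential moments.}
Any bound on the tail of $Y$ that is derived from the exponential moments of $Y'$ is also a bound on the tail of $Y'$. Theorem~\ref{thm:main} therefore recovers it up to the factor $C$. This includes the bounds of \citet{MO03}, \citet{BK13}, \citet{BBO17} and \citet{Sko20}. In the other direction the gap is unbounded. For $m$ fair coins with unit weights and $t=3m/4$, the best Chernoff bound exceeds the true tail by a factor of order $\sqrt m$. Theorem~\ref{thm:limits}(II) shows that a comparison of exponential moments cannot imply \eqref{eq:goal}, even if it is available for all non-negative weights.

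\paragraph{Convex functions.}
Convex functions of the sum can lose half of the exponent. Take weights $(1,1,1-q)$, means $(q,q,1/2)$ and $t=2$, where $0<q\le1/2$. Then $\PP(Y'\ge2)=q^2$. Let $\varphi\ge\ind_{[2,\infty)}$ be convex.
\begin{itemize}
\item If $\varphi(2-q)\ge1/2$, then $\EE[\varphi(Y')]\ge q/4$, because $\PP(Y'=2-q)=q(1-q)$.
\item Otherwise, convexity gives $\varphi(3-q)\ge(1-q)/(2q)\ge1/(4q)$. Then $\EE[\varphi(Y')]\ge q/8$, because $\PP(Y'=3-q)=q^2/2$.
\end{itemize}
So the convex comparison between $Y$ and $Y'$ gives a bound of order at least $q$, while Theorem~\ref{thm:main} gives the correct order $q^2$.

\paragraph{Poissonization.}
For i.i.d.\ samples, the classical Poissonization argument \citep[Chapter 5]{MU05} compares monotone events, at the cost of a factor $2$, with independent indicators of means $e^{-nw_i}\ge q_i$. For the ordinary missing mass this already gives the lower deviation half of Corollary~\ref{cor:missing}, with a better constant. For upper deviations, the change of means can be exponentially costly. With two equally likely outcomes and $t=1/2$, we have $\PP(Y'\ge t)\le2^{1-n}$, whereas the Poissonized tail is at least $e^{-n/2}$. That argument is also specific to occupancy models.

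\paragraph{Related methods.}
Bounding a halfspace by a function from a restricted class, after exposing its largest weights, is the strategy used by \citet{DGJSV10} for limited independence. Their functions are polynomials of low degree and their error is additive, whereas we need a bounded ratio for arbitrarily rare events. A result in the spirit of \eqref{eq:goal}, for a different family of events, is due to \citet{CRW22}. They show that negative dependence inflates the level of the Simes test by a factor of at most $3.4$.

\section{Future Work}\label{sec:future}
Two questions remain open. First, the best constant under submodular dominance lies between $e$ and $2^{19}$. The upper value is too large for numerical use, and we know of no example that exceeds $e$. Second, we do not know whether Theorem~\ref{thm:main} holds for negatively associated variables with arbitrary marginals. Theorem~\ref{thm:general} covers bounded and non-negative variables, but only after a shift of the threshold. Our proof at an unchanged threshold uses the fact that each Bernoulli term belongs to a single scale.

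\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
In parts (I) and (II), $m$ is even, all weights equal $1$, and $(Y_1,\dots,Y_m)$ is the indicator vector of a uniformly chosen subset of a random size $K$, where $\EE[K]=m/2$. Thus $q_i=1/2$, $Y=K$, and $Y'$ is binomial with parameters $m$ and $1/2$. We write $\phi$ and $\bar\Phi$ for the density and the upper tail of the standard normal law.

\paragraph{Part (I).}
If $K=m/2$, the variables are negatively associated \citep{JP83}. Here $\PP(Y\ge m/2)=1$, while $\PP(Y'\ge m/2)\to1/2$ as $m\to\infty$.

For the second claim, fix $x>0$. Let $E=\{Y'\ge m/2+x\sqrt m/2\}$ and $a=\EE[Y'\mid E]$. Let $K=Y'$ outside $E$. On $E$, let $K$ take the values $\lfloor a\rfloor$ and $\lceil a\rceil$ with mean $a$. By Jensen's inequality for the piecewise linear interpolation, $\EE[\psi(K)]\le\EE[\psi(Y')]$ for every convex sequence $\psi$. If $g$ is supermodular, its average over the points with $k$ ones is convex in $k$, as one sees by averaging \eqref{eq:supermod}. Hence \eqref{eq:SD} holds.

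By the central limit theorem and uniform integrability, $(2a-m)/\sqrt m\to\rho(x):=\phi(x)/\bar\Phi(x)$. With $t=\lfloor a\rfloor$ we have $\PP(Y\ge t)\ge\PP(E)$, and so
\[
\liminf_{m\to\infty}\frac{\PP(Y\ge t)}{\PP(Y'\ge t)}\ge\frac{\bar\Phi(x)}{\bar\Phi(\rho(x))} .
\]
Since $\rho(x)=x+1/x+O(x^{-3})$, the right-hand side tends to $e$ as $x\to\infty$.

\paragraph{Part (II).}
Fix $x\ge4$ and put $\alpha=e^{-x^2/2}/8$. Choose even integers $h=h(m)$ with $h/\sqrt m\to x$. Let $2K-m$ equal $h$ and $-h$ with probability $\alpha$ each, and $0$ otherwise. The resulting vector has the same law as its complement, so only one family of cylinder inequalities needs checking. For a set $T$ of size $k$,
\[
2^k\,\EE\Big[\prod_{i\in T}Y_i\Big]=(1-2\alpha)f_k(0)+\alpha f_k(h)+\alpha f_k(-h)=:F_k,
\qquad f_k(v):=\prod_{j=0}^{k-1}\Big(1+\frac{v-j}{m-j}\Big)_{+}.
\]
Put $s=k(k-1)/m$, and note that $f_k(-h)\le f_k(0)\le e^{-s/2}$. We show that $F_k\le1$ for all $k$ once $m$ is large.

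Suppose that $s\ge1$. Only the factors of $f_k(h)$ with $j<h$ exceed $1$, so for large $m$,
\[
f_k(h)\le\exp\Big(\frac{h(h+1)}{2(m-h)}\Big)\le2e^{x^2/2}.
\]
Hence $F_k\le e^{-1/2}+1/4<1$.

Suppose that $s<1$, so that $k\le\sqrt m+1$. For large $m$, all factors of $f_k$ are positive on $[-h,h]$, and
\[
f_k(h)+f_k(-h)-2f_k(0)\le h^2\max_{|v|\le h}f_k''(v)\le\frac{h^2k(k-1)}{(m-k)^2}\exp\Big(\frac{kh}{m-k}\Big)\le2x^2e^xs .
\]
Also $f_k(0)\le1-s/4$. Hence $F_k\le1-\frac s4\big(1-x^2e^{x-x^2/2}\big)\le1$, because $x\ge4$.

The variables are thus negatively cylinder dependent for large $m$. At $t=(m+h)/2$, the ratio $\PP(Y\ge t)/\PP(Y'\ge t)$ tends to $\alpha/\bar\Phi(x)\ge x\sqrt{2\pi}/8$, which is unbounded in $x$.

\paragraph{Part (III).}
Let $(Y_{2j-1},Y_{2j})$, $j=1,\dots,m$, be independent pairs, each uniform on $\{(1,0),(0,1)\}$. These variables are negatively associated \citep{JP83}. The event $\sum_j(Y_{2j-1}-Y_{2j})\ge m$ has probability $2^{-m}$, against $4^{-m}$ under independence. The increasing event that every pair contains a $1$ has probability $1$, against $(3/4)^m$ under independence. \qed

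\begin{thebibliography}{99}

\bibitem[Ben-Hamou et~al.(2017)]{BBO17}
A.~Ben-Hamou, S.~Boucheron and M.~I. Ohannessian.
Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications.
\emph{Bernoulli}, 23(1):249--287, 2017.

\bibitem[Bentkus(2004)]{Ben04}
V.~Bentkus.
On Hoeffding's inequalities.
\emph{Annals of Probability}, 32(2):1650--1673, 2004.

\bibitem[Berend and Kontorovich(2013)]{BK13}
D.~Berend and A.~Kontorovich.
On the concentration of the missing mass.
\emph{Electronic Communications in Probability}, 18:1--7, 2013.

\bibitem[Borcea et~al.(2009)]{BBL09}
J.~Borcea, P.~Br\"and\'en and T.~M. Liggett.
Negative dependence and the geometry of polynomials.
\emph{Journal of the American Mathematical Society}, 22(2):521--567, 2009.

\bibitem[Chekuri et~al.(2010)]{CVZ10}
C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
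In \emph{FOCS}, 2010. See also arXiv:0909.4348.

\bibitem[Chi et~al.(2022)]{CRW22}
Z.~Chi, A.~Ramdas and R.~Wang.
Multiple testing under negative dependence.
arXiv:2212.09706, 2022.

\bibitem[Christofides and Vaggelatou(2004)]{CV04}
T.~C. Christofides and E.~Vaggelatou.
A connection between supermodular ordering and positive/negative association.
\emph{Journal of Multivariate Analysis}, 88(1):138--151, 2004.

\bibitem[Diakonikolas et~al.(2010)]{DGJSV10}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio and E.~Viola.
Bounded independence fools halfspaces.
\emph{SIAM Journal on Computing}, 39(8):3441--3462, 2010.

\bibitem[Dubhashi and Ranjan(1998)]{DR98}
D.~Dubhashi and D.~Ranjan.
Balls and bins: a study in negative dependence.
\emph{Random Structures and Algorithms}, 13(2):99--124, 1998.

\bibitem[Joag-Dev and Proschan(1983)]{JP83}
K.~Joag-Dev and F.~Proschan.
Negative association of random variables with applications.
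\emph{Annals of Statistics}, 11(1):286--295, 1983.

\bibitem[Keller and Klein(2019)]{KK19}
N.~Keller and O.~Klein.
Biased halfspaces, noise sensitivity, and local Chernoff inequalities.
\emph{Discrete Analysis}, 2019. arXiv:1710.07429.

\bibitem[Khanloo(2014)]{Kha14}
B.~Y.~S. Khanloo.
Novel deviation bounds for mixture of independent Bernoulli variables with application to the missing mass.
arXiv:1402.6262, 2014.

\bibitem[Kolchin et~al.(1978)]{KSC78}
V.~F. Kolchin, B.~A. Sevast'yanov and V.~P. Chistyakov.
\emph{Random Allocations}.
Winston, 1978.

\bibitem[McAllester and Ortiz(2003)]{MO03}
D.~McAllester and L.~Ortiz.
Concentration inequalities for the missing mass and for histogram rule error.
\emph{Journal of Machine Learning Research}, 4:895--911, 2003.

\bibitem[Mitzenmacher and Upfal(2005)]{MU05}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

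\bibitem[Panconesi and Srinivasan(1997)]{PS97}
A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM Journal on Computing}, 26(2):350--368, 1997.

\bibitem[Pinelis(1998)]{Pin98}
I.~Pinelis.
Optimal tail comparison based on comparison of moments.
In \emph{High Dimensional Probability}, pages 297--314. Birkh\"auser, 1998.

\bibitem[Qiu and Singla(2022)]{QS22}
F.~Qiu and S.~Singla.
Submodular dominance and applications.
arXiv:2207.04957, 2022.

\bibitem[Shao(2000)]{Shao00}
Q.-M. Shao.
A comparison theorem on moment inequalities between negatively associated and independent random variables.
\emph{Journal of Theoretical Probability}, 13(2):343--356, 2000.

\bibitem[Skorski(2020)]{Sko20}
M.~Skorski.
Revisiting concentration of missing mass.
arXiv:2005.10018, 2020.

\end{thebibliography}
\end{document}
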